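# The Cost in Seats of Fair Course Allocation under Time Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A university wants to fill its seats, and its students want to be treated fairly. When courses overlap in time, the two goals compete. We ask how many seats must be given up to make an allocation envy-free up to one good (EF1). There are $n$ students, each seat occupies an interval of time, and no student may hold two overlapping seats. A seat counts as filled whatever its holder's utility for it. The worst-case loss is known to be $n-1$ seats when there are no credit caps and every student values every seat at 1.

We show that, when $n$ is a prime power, a linear loss suffices for *arbitrary monotone utilities that differ between students*. Some EF1 allocation fills all but $2(n-1)$ of the seats filled by any given allocation, or all but $4(n-1)$ under a common credit cap with arbitrary course credits. These bounds do not depend on the number of seats and are optimal up to constant factors. For every $n$, the same method shows that the price of EF1 with respect to arbitrary common seat weights is at most $4.08$, or $6.96$ under a common cap. These are existence results. For every $n$ and additive utilities, with or without a common cap, we show that a loss of $O(n^3\log n)$ seats suffices. We also give a polynomial-time algorithm that turns an allocation of $m$ seats into an EF1 allocation and loses $O(n^3\log n\log m)$ of them. The main tool is a theorem that $q$ parallel timelines can be divided without envy among $q$ agents using only $q-1$ pairwise swaps, for every prime power $q$.

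## 1 Introduction

Biswas, Ke, Khuller and Liu [6] model course enrollment as the allocation of time intervals to students with credit caps. They identify two competing aims: high occupancy for the university, and fairness among the students. Either aim is of little use alone. An allocation that fills the most seats can be very uneven, and the empty allocation is envy-free. This paper studies how much occupancy fairness costs when students have their own preferences.

Without conflicts or caps, EF1 costs nothing [22]. With conflicts, the usual arguments break down, because the student who should receive the next seat may have no room for it. There is also a global obstacle. Suppose the conflict graph is a long path and there are two students. Every seat can be filled in only two ways, and both may be very unfair.

Intervals offer a cheap repair. Two students can exchange the remainders of their schedules at a chosen instant, giving up at most the two seats in progress at that instant. We call this a *swap*. If all students value all seats equally, swaps can equalize the schedules one student at a time [7]. With different preferences there are $n(n-1)$ envy conditions, and a swap between two students can create envy in all the others. We show that, for a prime power $n$, it is still enough to make $n-1$ swaps, provided that they are chosen together.

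### 1.1 Related Work

Biswas et al. [6] treat fairness for uniform and binary utilities. They list more general utilities, unequal course credits, and courses with several meetings as directions for further work. Li, Li and Zhang [21] study EF1 and maximin shares for interval scheduling, together with other notions of efficiency.

The closest work is that of Borst, Shahkarami and Vaish [7], who consider identical additive utilities and no caps. For unit utilities they obtain EF1 by swaps that lose at most $n-1$ intervals, and they show that the price of EF1 is $3/2$ in the limit. They ask whether the price stays constant for more general utilities, and prove this when the weights take a bounded number of distinct values.

For two agents with monotone utilities, Equbal et al. [10] prove that every conflict graph has a maximal EF1 allocation. They show that this fails on general graphs for three or more agents. A maximal allocation can fill far fewer seats than a maximum one. Complete fair allocations have been studied when the number of agents is large compared with the maximum degree of the conflict graph [13, 15, 24]. We make no assumption on degrees, and allow as many simultaneous seats as there are students.

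The continuous version of our problem is multi-layered cake cutting, introduced by Hosseini, Igarashi and Searns [14]. For a prime-power number $q$ of agents, Igarashi and Meunier [17] find an envy-free division using $q-1$ knives that each cut every layer. On $q$ layers this makes $q(q-1)$ cuts. Each cut can destroy a seat, so we need a sparser division. Ours makes $2(q-1)$ cuts, although we do not guarantee, as they do, that a share is connected within each layer.

Jojić, Panina and Živaljević [18] combine envy-freeness with exact balancing on a single layer, and our Theorem 7 is a multi-layer counterpart of their result. Prime-power restrictions are common in this area. They also occur in the linear cut bound for equal-length envy-free division [19]. Continuous divisions of a single path are rounded to almost envy-free allocations in [5, 16]. We credit further techniques where we use them.

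### 1.2 Summary of Contributions

All our positive results assume that the students have either one common credit cap or no cap.

- In Section 3 we consider **arbitrary monotone utilities**. For a prime power $n$, the worst-case cost of EF1 is $\Theta(n)$ seats. For other $n$, our bound has an additional loss of an $O(n^{-0.475})$ fraction of the seats (Theorem 9). It follows that the price of EF1 is bounded by an absolute constant for every $n$ and arbitrary seat weights (Corollary 10). This answers the existence form of the question in [7]. The loss bound extends to courses that meet at the same hours on several days (Corollary 11).
- In Section 4 we consider **additive utilities and any number of students**. We bound the loss independently of the number of seats, and achieve that bound up to a logarithmic factor in polynomial time (Theorem 16). Consequently, the fraction of seats that must be lost tends to zero as the average course load grows, uniformly in $n$ (Corollary 17).
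- We show that a constant fraction of the seats can be lost if caps differ between students, or if a course may meet at two unrelated times (Proposition 3).

| Utilities | Students | Seats lost, out of $m$ | Guarantee |
|---|---|---|---|
| All equal to 1, no cap [7] | any $n$ | $n-1$, tight | polynomial time |
| Monotone, no cap | prime power $n$ | $2(n-1)$ | existence |
| Monotone, common cap | prime power $n$ | $4(n-1)$ | existence |
| Monotone, common cap | any $n$ | $O(n+m\,n^{-0.475})$ | existence |
| Additive, common cap | any $n$ | $O(d^2n\log n)$ | existence |
| Additive, common cap | any $n$ | $O(d^2n\log n\log m)$ | polynomial time |

*Table 1. Upper bounds on the loss when a given allocation of $m$ seats is replaced by an EF1 allocation. Here $d\le n$ is the number of distinct utility functions.*

## 2 Preliminaries

### 2.1 Course Allocation Model

There are $n\ge2$ students and a finite set $\mathcal M$ of seats. As in [6], a course with several seats is represented by several copies. Seat $g$ occupies a nonempty interval $I_g=[\mathit{start}_g,\mathit{end}_g)\subseteq[0,T)$ with integer endpoints, and carries $c_g>0$ credits. Two distinct seats *conflict* if their intervals intersect. A *schedule* is a set of seats with no conflicts.

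We write $[k]=\{1,\dots,k\}$ and $z^+=\max(z,0)$. For a function $f$ on seats, $f(B)$ denotes its sum over $B$.

The students have a common credit cap $C\in(0,\infty]$, where $C=\infty$ means that there is no cap. An *allocation* is a tuple $(A_1,\dots,A_n)$ of disjoint schedules with $c(A_i)\le C$ for all $i$.

Student $i$ has a utility function $u_i:2^{\mathcal M}\to\mathbb R$. We always assume that it is *monotone*, meaning that $u_i(B)\le u_i(B')$ whenever $B\subseteq B'$. This permits both complements and substitutes. It is *additive* if it is a sum of nonnegative utilities for single seats.

### 2.2 Fairness and Efficiency Measures

**Definition 1 (EF1).** An allocation is *envy-free up to one good* if, for all students $i,k$ with $A_k\neq\emptyset$, some $g\in A_k$ satisfies $u_i(A_i)\ge u_i(A_k\setminus\{g\})$.

The definition in [6] disregards the envy of a student who has reached her cap. We do not need this exemption.

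Each seat has a weight $w_g\ge0$, and the weight of an allocation is the total weight of its seats. Unit weights measure occupancy. If all students have the same additive utility, taking it as the weight measures social welfare. In general, weights may be unrelated to utilities, and a filled seat may be worth nothing to its holder. The *price of EF1* is the maximum weight of an allocation divided by the maximum weight of an EF1 allocation.

**Definition 2 (Admissible set).** A set $S\subseteq\mathcal M$ is *admissible* if every instant lies in at most $n$ of its intervals and $c(S)\le nC$.

The seats of any allocation form an admissible set. Conversely, greedy interval coloring splits an admissible set into $n$ schedules, though these may violate the cap. Our bounds hold against every admissible set.

## 3 Monotone Utilities for Courses

We first record what cannot be achieved. We then prove a continuous division theorem and round it to an EF1 allocation.

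### 3.1 Limits on Filling Seats Fairly

**Proposition 3.** *The following hold for identical additive utilities and unit credits.*

1. *For every $n$ there is an instance without caps in which all seats can be filled, but every EF1 allocation leaves at least $n-1$ empty.*
2. *If two students may have different caps, there are arbitrarily large instances in which all $m$ seats can be filled, but every EF1 allocation leaves $\Omega(m)$ empty.*
3. *The conclusion of part 2 also holds for two students without caps if a seat may occupy a union of two intervals.*

The proof is in Appendix A. Part 1 is the additive form of the lower bound in [7].

### 3.2 Dividing Layers with Few Swaps

Consider $q$ copies of $[0,T)$, called *layers*, and $q$ *bundles*. At each instant, each bundle holds exactly one layer.

For permutations $\alpha,\beta\in\mathrm{Sym}(q)$, let $\operatorname{dist}(\alpha,\beta)$ be the least number of transpositions with product $\alpha^{-1}\beta$. This equals $q$ minus the number of cycles of $\alpha^{-1}\beta$. It is a metric, invariant under left and right multiplication.

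A *plan* is a right-continuous step function $\sigma:[0,T)\to\mathrm{Sym}(q)$ with finitely many jumps. Bundle $\sigma(t)(\ell)$ holds layer $\ell$ at time $t$. The *cost* of a plan is its number of swaps,
$$\sum_{0<t<T}\operatorname{dist}\bigl(\sigma(t-),\sigma(t)\bigr).$$
In a plan of cost $h$, layers change holder at most $2h$ times in total. Likewise, bundles change layer at most $2h$ times in total.

The distance between two plans is the length of the set of times at which they differ. Let $X_h$ be the metric space of plans of cost at most $h$. It is compact. Indeed, for each sequence $\alpha_0,\dots,\alpha_h$ with $\sum_i\operatorname{dist}(\alpha_{i-1},\alpha_i)\le h$, choosing nonnegative step lengths maps a simplex continuously into $X_h$. These finitely many images cover $X_h$.

A permutation $\pi$ acts on plans by renaming bundles: $(\pi\sigma)(t)=\pi\circ\sigma(t)$. This preserves cost and distance.

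The key fact is that all of $X_h$ can be contracted to a point using one extra swap. The obvious contraction overwrites a plan by the identity from left to right, but this may take $q-1$ extra swaps. We instead straighten one layer at a time.

Regard $\mathrm{Sym}(k)$ as the subgroup of $\mathrm{Sym}(q)$ fixing everything above $k$. For $2\le k\le q$ and $\alpha\in\mathrm{Sym}(k)$, define
$$r_k(\alpha)=\alpha\circ(a\;k),\qquad a=\alpha^{-1}(k),$$
where $(k\;k)$ is the identity. Then $r_k(\alpha)\in\mathrm{Sym}(k-1)$. This is the standard map that deletes $k$ from its cycle [20]. The filtration by number of transpositions has been studied in group homology [27]. We prove the facts we need directly.

**Lemma 4.** *For $\alpha,\beta\in\mathrm{Sym}(k)$,*
$$\operatorname{dist}(\alpha,r_k(\alpha))\le1\qquad\text{and}\qquad\operatorname{dist}(r_k(\alpha),r_k(\beta))\le\operatorname{dist}(\alpha,\beta).$$

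*Proof.* The first claim is immediate. By the cycle formula, $\operatorname{dist}(\alpha,\beta)$ is attained using transpositions in $\mathrm{Sym}(k)$. So it suffices to prove the second claim for $\beta=\alpha\tau$, where $\tau$ is one such transposition. With $a=\alpha^{-1}(k)$ we have $\beta^{-1}(k)=\tau(a)$, and hence
$$r_k(\alpha)^{-1}r_k(\beta)=(a\;k)\,\tau\,(\tau(a)\;k).$$
If $\tau$ fixes $k$, then $(\tau(a)\;k)=\tau(a\;k)\tau$, and the product is $\tau$. Otherwise $\tau=(b\;k)$ for some $b<k$. The product is then the identity if $a\in\{b,k\}$, and $(a\;b)$ if not. ∎

**Lemma 5.** *The inclusion $X_h\to X_{h+1}$ is homotopic to a constant map.*

*Proof.* For $\sigma\in X_h$, put $\sigma_q=\sigma$ and $\sigma_{k-1}(t)=r_k(\sigma_k(t))$ for $k=q,\dots,2$. By Lemma 4, every $\sigma_k$ lies in $X_h$. The plan $\sigma_1$ is constantly the identity. For $s\in[0,T]$, define
$$H_k(\sigma,s)(t)=\begin{cases}\sigma_{k-1}(t)&t<s,\\ \sigma_k(t)&t\ge s.\end{cases}$$
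Compare this plan with $\sigma_k$. By Lemma 4, no jump before $s$ costs more, and the jump at $s$ costs at most one more. Later jumps are unchanged. Thus $H_k(\sigma,s)\in X_{h+1}$.

The distance between $H_k(\sigma,s)$ and $H_k(\sigma',s')$ is at most $|s-s'|$ plus the distance between $\sigma$ and $\sigma'$. So $H_k$ is a homotopy from $\sigma\mapsto\sigma_k$ to $\sigma\mapsto\sigma_{k-1}$. Concatenate $H_q,\dots,H_2$. ∎

We use the following generalization of the Borsuk–Ulam theorem.

**Theorem 6 (Volovikov [28]; see [25, Section 6.2]).** *Let $G=(\mathbb Z_p)^k$ with $p$ prime, and let $h\ge1$. Suppose that $G$ acts simplicially and freely on a finite $(h-1)$-connected complex $E$. Let $V$ be an $h$-dimensional orthogonal representation of $G$ in which no nonzero vector is fixed by all of $G$. Then every continuous equivariant map $E\to V$ has a zero.*

A *score* is a continuous map $F$ from plans to $\mathbb R^q$ that respects renaming, so that $F_{\pi(j)}(\pi\sigma)=F_j(\sigma)$ for all $\pi,j,\sigma$. We think of $F_j(\sigma)$ as the value of bundle $j$. A plan $\sigma$ *balances* $F$ if all coordinates of $F(\sigma)$ are equal.

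**Theorem 7.** *Let $q$ be a prime power, and let $F^1,\dots,F^D$ be scores, where $D\ge0$.*

1. *Some plan of cost at most $D(q-1)$ balances $F^1,\dots,F^D$.*
2. *Given further scores $U^1,\dots,U^q$, there are a plan $\sigma$ of cost at most $(D+1)(q-1)$ and a permutation $\pi$ such that $\sigma$ balances $F^1,\dots,F^D$ and*
$$U^i_{\pi(i)}(\sigma)=\max_jU^i_j(\sigma)\qquad\text{for all }i\in[q].$$

*Proof.* For part 1, assume $D\ge1$ and put $h=D(q-1)$. Identify $[q]$ with $G=(\mathbb Z_p)^k$, where $q=p^k$. Then $G$ renames bundles by translation. Let $E$ be the join of $h+1$ copies of the discrete set $G$. This complex is $h$-dimensional and $(h-1)$-connected, and $G$ acts freely on its nonempty faces.

We construct an equivariant map $\Phi:E\to X_h$ that sends the $i$-skeleton into $X_i$. Choose one vertex in each orbit, send it to the constant identity plan, and extend equivariantly. Suppose that $\Phi$ is defined on the $(i-1)$-skeleton, and choose one $i$-face in each orbit. The boundary of that face maps into $X_{i-1}$. By Lemma 5, the map extends over the face with values in $X_i$. Extend it to the rest of the orbit by translation.

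Let $W=\{z\in\mathbb R^q:\sum_jz_j=0\}$. The representation $W^D$ has dimension $h$ and no nonzero fixed vector. Compose $\Phi$ with $(F^1,\dots,F^D)$, and subtract from each score the mean of its coordinates. This gives an equivariant map $E\to W^D$. By Theorem 6 it has a zero, whose image under $\Phi$ is the required plan.

For part 2 we use Gale's averaging argument [11], as in [17, 18]. For $\varepsilon>0$, put
$$P^i_j=\frac{(U^i_j-\max_\ell U^i_\ell+\varepsilon)^+}{\sum_{j'}(U^i_{j'}-\max_\ell U^i_\ell+\varepsilon)^+}.$$
The denominator is at least $\varepsilon$, so $\sum_iP^i$ is a score. Apply part 1 to this score and $F^1,\dots,F^D$. At the resulting plan, the matrix $(P^i_j)$ is doubly stochastic, so its support contains a permutation $\pi$. Hence $U^i_{\pi(i)}>\max_jU^i_j-\varepsilon$ for every $i$.

Now let $\varepsilon\to0$. By compactness, there is a subsequence along which $\pi$ is fixed and the plans converge in $X_{(D+1)(q-1)}$. The limit has the stated properties. ∎

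With $D=0$, part 2 gives an envy-free division of a $q$-layered cake using $q-1$ swaps. This number is optimal: if all agents value only the length of their share of one fixed layer, every bundle must visit that layer.

### 3.3 Guaranteeing Envy-Freeness Up to One Good

One bundle may take part in many swaps. Simply deleting the seats that are cut could therefore create envy of many seats. To avoid this, we treat a bundle as a menu in which intact seats are free and cut seats have a price. The student who receives the menu chooses from it within a budget. The next lemma adapts Budish's observation that nearly equal budgets yield EF1 [8].

Let $S$ be a set of $m\ge1$ seats. For a monotone $u:2^S\to[0,1]$ and prices $x\in\mathbb R_{\ge0}^S$, define
$$\hat u(x)=\max_{B\subseteq S}\bigl\{u(B)-(m+1)(x(B)-1)^+\bigr\}.$$
This is a maximum of finitely many continuous functions of $x$, so it is continuous.

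**Lemma 8.** *For every such $u$ and $x$, there is a set $B(u,x)\subseteq S$ with the following properties.*

1. *It contains every seat of price zero, and its total price is at most $2$.*
2. *Its utility under $u$ is at least $\hat u(x)$.*
3. *If it is nonempty, it contains a seat $g$ such that $v(B(u,x)\setminus\{g\})\le\hat v(x)$ for every monotone $v:2^S\to[0,1]$.*

*Proof.* Let $B$ attain the maximum defining $\hat u(x)$. By monotonicity, we may take $B$ to contain all seats of price zero. Property 2 is immediate. Since $\hat u(x)\ge u(\emptyset)\ge0$ and $u(B)\le1$, we have
$$x(B)\le1+\frac1{m+1}.$$
This proves property 1.

Let $g$ be a most expensive seat of $B$. If $x(B)>1$, then $x_g>1/m$. So in all cases $x(B\setminus\{g\})\le1$. This set incurs no penalty in the maximum defining $\hat v(x)$, which proves property 3. ∎

From now on, let $\kappa=2$ if there is no cap and $\kappa=4$ otherwise.

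**Theorem 9.** *Suppose that the $n$ students have monotone utilities and a common cap $C\le\infty$. Let $S$ be admissible, and let $q\ge n$ be a prime power. There are a set $Z\subseteq S$ with $|Z|\le\kappa(q-1)$ and an EF1 allocation of seats from $S$ with weight at least*
$$\frac nq\,w(S)-w(Z).$$
*If $q=n$, the allocation fills every seat of $S\setminus Z$.*

*Proof.* Assume $S\ne\emptyset$, and rescale each utility function to take values in $[0,1]$. Split $S$ into $q$ schedules, some possibly empty, and place one on each layer. Let $\ell(g)$ be the layer of seat $g$. For a plan $\sigma$, let $\delta_j(g)$ be the length of the part of $I_g$ that bundle $j$ misses:
$$\delta_j(g)=\bigl|\{t\in I_g:\sigma(t)(\ell(g))\ne j\}\bigr|.$$
For each seat $g$, the vector $(\delta_j(g))_j$ is a score. We have
$$\delta_j(g)+\delta_k(g)\ge1\quad\text{if }j\ne k,\tag{1}$$
$$\delta_j(g)+\delta_j(g')\ge1\quad\text{if $g$ and $g'$ conflict}.\tag{2}$$
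For (1), the interval $I_g$ has length at least 1, and a layer has one holder at a time. For (2), the two seats are on different layers and overlap for at least one unit of time, and a bundle holds one layer at a time.

Define prices and smoothed membership indicators by
$$x_j(g)=8\delta_j(g),\qquad\varphi_j(g)=\min\{1,(2-4\delta_j(g))^+\}.$$
Thus $\varphi_j(g)=1$ when $\delta_j(g)\le1/4$, and $\varphi_j(g)=0$ when $\delta_j(g)\ge1/2$. By (1),
$$\sum_j\varphi_j(g)\le1.\tag{3}$$

Add $q-n$ dummy students who prefer light bundles. That is, define the scores
$$U^i_j=\hat u_i(x_j)\quad(i\le n),\qquad U^i_j=-\sum_{g\in S}w_g\varphi_j(g)\quad(n<i\le q).$$
If there is a cap, we also balance the score $\Gamma_j=\sum_{g\in S}c_g\varphi_j(g)$. Theorem 7(2), with $D=0$ or $D=1$, gives a plan of cost at most $\kappa(q-1)/2$ and a permutation $\pi$. Fix this plan, and set
$$A_i=B(u_i,x_{\pi(i)})\qquad(i\le n).$$

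*Feasibility.* By Lemma 8(1), every $g\in A_i$ satisfies $\delta_{\pi(i)}(g)\le1/4$. So the sets $A_i$ are disjoint by (1), and they are schedules by (2). If there is a cap, then $\Gamma$ is balanced, and (3) gives
$$c(A_i)\le\Gamma_{\pi(i)}\le c(S)/q\le C.$$

*Fairness.* Suppose that $A_k\ne\emptyset$, and let $g\in A_k$ be the seat from Lemma 8(3). For every student $i\le n$,
$$u_i(A_k\setminus\{g\})\le\hat u_i(x_{\pi(k)})\le\hat u_i(x_{\pi(i)})\le u_i(A_i).$$

*Weight.* Let $Z$ consist of the seats $g$ whose layer changes holder in the interior of $I_g$. Each change of holder lies inside at most one seat of that layer, so $|Z|\le\kappa(q-1)$.

Every $g\in S\setminus Z$ has $\delta_j(g)=0$ for some $j$. If bundle $j$ belongs to a real student, then $g$ is free in her menu and she receives it. Otherwise bundle $j$ belongs to a dummy student, and $\varphi_j(g)=1$. A dummy's bundle minimizes $\sum_gw_g\varphi_j(g)$ over $j$, so by (3) this sum is at most $w(S)/q$. The unfilled seats therefore weigh at most $w(Z)+(q-n)w(S)/q$. ∎

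By Proposition 3(1), the worst-case loss without caps lies between $n-1$ and $2(n-1)$ seats for every prime power $n$.

### 3.4 Bounding the Price of EF1

Let $q$ be the least prime power with $q\ge n$, and put $\rho=q/n$. For $n\ge25$ there is a prime between $n$ and $6n/5$ [26]. Checking smaller $n$ directly gives $\rho\le6/5$ for all $n\ge2$. Also, $[z-z^{0.525},z]$ contains a prime for all large $z$ [4], so $\rho=1+O(n^{-0.475})$.

**Corollary 10.** *For monotone utilities, a common cap $C\le\infty$, and arbitrary nonnegative seat weights, the price of EF1 is at most $\rho(1+\kappa\rho)$. For every $n$, this is at most $4.08$ without a cap and $6.96$ with one. For a prime power $n$, the bounds are $3$ and $5$.*

*Proof.* Let $S$ be the seats of a maximum-weight allocation, and let $w^*$ be the maximum weight of an EF1 allocation. Giving the $\min(n,|S|)$ heaviest seats of $S$ to distinct students is feasible and EF1. So any set of at most $\kappa q$ seats of $S$ weighs at most $\kappa\rho w^*$. Theorem 9 now gives $w^*\ge w(S)/\rho-\kappa\rho w^*$. ∎

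### 3.5 Courses That Meet on Several Days

Suppose that a week has $b$ teaching days. Each seat $g$ has a time-of-day interval $I_g$ and a nonempty set of days on which it meets at those hours. Two seats conflict if they share a day and their intervals intersect. The conflict graph need no longer be an interval graph.

**Corollary 11.** *In this model, Theorem 9 holds for the set $S$ of seats of any allocation, with $|Z|\le b\kappa(q-1)$.*

*Proof.* Use the schedules of the given allocation as layers, and let $[0,T)$ represent the time of day. Conflicting seats still lie on different layers and have intersecting intervals, so (1) and (2) hold. Seats of one layer that contain a given time of day meet on disjoint sets of days. Hence each change of holder contributes at most $b$ seats to $Z$. The rest of the proof is unchanged. ∎

## 4 Additive Utilities and Any Number of Students

We return to single intervals and assume additive utilities. We first build $n$ schedules that every student regards as nearly equal. We then withhold a small reserve from each schedule and return part of it, so as to reach EF1 exactly.

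### 4.1 Balancing Schedules

For additive scores, Theorem 7(1) holds for any number of layers. The induction is the one used by Alon for necklace splitting [1].

**Lemma 12.** *Let $k\ge1$. Consider $D$ scores on $k$ layers, each of the form*
$$F_j(\sigma)=\int_0^Tf_{\sigma(t)^{-1}(j)}(t)\,dt$$
*for some bounded measurable densities $f_1,\dots,f_k$. Some plan of cost at most $D(k-1)$ balances all of them.*

*Proof.* The case $k=1$ is trivial. Otherwise write $k=pk'$ with $p$ prime, and index the layers by $[p]\times[k']$. For each $a\in[p]$, concatenate the layers $(a,1),\dots,(a,k')$ into one layer of length $k'T$. Theorem 7(1) balances the $D$ integrals on these $p$ long layers at cost at most $D(p-1)$.

Cut that plan into its $k'$ periods, obtaining plans $\sigma_1,\dots,\sigma_{k'}$ on $[0,T)$. Define $\sigma(t)(a,b)=(\sigma_b(t)(a),b)$. This plan has cost at most $D(p-1)$. It gives each group $\{a\}\times[k']$ of bundles exactly a $1/p$ share of every total.

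Treat the bundles of each group as $k'$ new layers, and balance them by induction. Together these plans form a plan $\sigma'$ of cost at most $pD(k'-1)$. The composition $t\mapsto\sigma'(t)\circ\sigma(t)$ balances all the scores. By invariance of $\operatorname{dist}$ and the triangle inequality, its cost is at most $D(p-1)+pD(k'-1)=D(k-1)$. ∎

Let $L_1,\dots,L_k$ be disjoint schedules, where $k\ge2$. List their union $P$ as $g_1,g_2,\dots$ in nondecreasing order of start time. Suppose that $|P|\le m$, where $m\ge2$.

A *selector* is a sequence $a_1,\dots,a_{|P|}\in[k]$. It *selects* $g_t$ if $g_t\in L_{a_t}$. A *break* is an index $t$ with $a_t\ne a_{t+1}$.

**Lemma 13.** *Given a selector with $z$ breaks, we can delete at most $3z$ seats so that the remaining selected seats form a schedule and the other remaining seats form $k-1$ schedules. This takes polynomial time.*

*Proof.* At position $t$, let the *destination* of $L_\ell$ be the image of $\ell$ under the transposition $(a_t\;k)$. Send $g_t$ to the destination of its schedule at position $t$. The seats sent to destination $k$ are exactly the selected ones.

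At a break $t$, only $L_{a_t}$, $L_{a_{t+1}}$ and $L_k$ can change destination. From each of these, delete its last seat among $g_1,\dots,g_t$, if it has one.

Suppose that $g_t$ and $g_{t'}$ conflict and have the same destination, where $t<t'$. They come from different schedules. Destinations at a single position are distinct, so the schedule of $g_t$ changes destination at some break $y$ with $t\le y<t'$. That schedule has no seat at a position in $(t,y]$. Such a seat would start no earlier than the end of $g_t$ and no later than the start of $g_{t'}$, contradicting the conflict. Hence $g_t$ was deleted. ∎

The algorithm in the next lemma alternates subdivision and linear-programming rounding, following Alon and Graur [2].

**Lemma 14.** *Let $\mathcal F$ be a family of $D\ge1$ functions $P\to[0,1]$. Define the error of a selector with selected set $B$ to be $\max_{f\in\mathcal F}|f(B)-f(P)/k|$.*

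1. *There is a selector with at most $2D$ breaks and error at most $2D$.*
2. *A selector with at most $D\lceil\log_2m\rceil$ breaks and error at most $D$ can be found in polynomial time.*

*Proof.* For part 1, place $g_t\in L_\ell$ on the segment $[t-1,t)$ of layer $\ell$. For each $f\in\mathcal F$, give this segment density $f(g_t)$, and give unoccupied segments density zero. Apply Lemma 12. Bundles change layer at most $2D(k-1)$ times in total, so some bundle changes layer at most $2D$ times. Its integral for $f$ is $f(P)/k$.

Let $a_t$ be the layer of this bundle at time $t-1$. This selector has at most $2D$ breaks. Its sum differs from the integral only on the at most $2D$ unit segments containing a change, and by at most 1 on each.

For part 2, maintain a partition of the list into consecutive blocks. Each block $Q$ has a probability vector $y^Q$ on $[k]$, and
$$\sum_Q\sum_{\ell=1}^ky^Q_\ell\,f(Q\cap L_\ell)=f(P)/k\qquad(f\in\mathcal F).\tag{4}$$
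Start with one block and the uniform vector. Call a block *fractional* if its vector has at least two nonzero entries.

In one round, split each fractional block with at least two seats into two nearly equal halves, both inheriting its vector. Keep the vectors of nonfractional blocks fixed. Replace the vectors of the other blocks by a vertex of the polytope defined by (4) and the probability constraints. If there are $N$ such blocks, a vertex has at most $N+D$ nonzero coordinates. So at most $D$ blocks remain fractional.

Each round adds at most $D$ block boundaries. After $\lceil\log_2m\rceil$ rounds, every fractional block is a single seat. Give these blocks arbitrary unit vectors, which changes each sum in (4) by at most $D$. The unit vectors now define the selector. ∎

**Lemma 15.** *Let $S'$ be a union of $n$ disjoint schedules with $|S'|\le m$, and let $\mathcal F$ be a family of $D\ge1$ functions $S'\to[0,1]$. Let $s=8D$ or $s=4D\lceil\log_2m\rceil$, and put*
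$$K=\Bigl\lceil s\Bigl(1+2\sum_{k=1}^{n-1}\frac1k\Bigr)\Bigr\rceil.\tag{5}$$
*There are disjoint schedules $B_1,\dots,B_n\subseteq S'$ that omit at most $(n-1)s$ seats of $S'$ and satisfy*
$$|f(B_j)-f(S')/n|\le K\qquad(j\in[n],\ f\in\mathcal F).$$
*For the second value of $s$, they can be found in polynomial time.*

*Proof.* Set $P_n=S'$. For $k=n,\dots,2$, apply Lemmas 14 and 13 to the $k$ schedules forming $P_k$. This deletes at most $s$ seats. It produces a schedule $B_k$ and a union $P_{k-1}$ of $k-1$ schedules. Finally, set $B_1=P_1$.

Fix $f\in\mathcal F$ and put $\mu_k=f(P_k)/k$. Adding the selector's error to the number of deletions gives $|f(B_k)-\mu_k|\le s$. The seats deleted in this step have total $f$-value at most $s$, so
$$|\mu_{k-1}-\mu_k|\le\frac{2s}{k-1}.$$
Summing these inequalities gives $|f(B_k)-\mu_n|\le K$ for every $k$. ∎

### 4.2 Guaranteeing Envy-Freeness Up to One Good

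Let $v_1,\dots,v_d$ be the distinct utility functions of the students. Let $S$ be admissible, with $m=|S|\ge2$. Put $D=2d+1$, choose either value of $s$ from Lemma 15, and define $K$ by (5).

Algorithm 1 first removes some seats of high credit, to leave room under the cap. Its last step is envy-cycle elimination [22], with the restriction that each bundle may grow only within its own schedule $B_j$.

> **Algorithm 1: Balance, withhold and refill**
>
> **Input:** An admissible set $S$ and additive utilities.
> **Output:** An EF1 allocation.
>
> 1. If $m\le4nK$, return the empty allocation.
> 2. Remove the $nK$ seats with the most credits, and call the remaining set $S'$. Let $\gamma$ be the least credit of a removed seat.
> 3. For each $a\in[d]$, let $R_a$ be the $3nK$ seats of $S'$ most valuable under $v_a$. Let $\tau_a=\min_{g\in R_a}v_a(g)$. Put $R=R_1\cup\dots\cup R_d$.
> 4. Obtain $B_1,\dots,B_n$ by applying Lemma 15 to $S'$ and the functions
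> $$c/\gamma,\qquad\mathbf 1_{R_a},\qquad v_a\mathbf 1_{S'\setminus R}/\tau_a\qquad(a\in[d]).$$
> If $\tau_a=0$, use the zero function in place of the last one.
> 5. Set $Y_j=B_j\setminus R$ for each $j$, and give one of these bundles to each student.
> 6. Repeat the following.
>    - Rotate bundles along envy cycles until the envy graph is acyclic.
>    - Choose a bundle $Y_j$ that nobody envies.
>    - If $Y_j=B_j$, return the current allocation. Otherwise add a seat of $B_j\setminus Y_j$ to $Y_j$.

**Theorem 16.** *Suppose that $n$ students have additive utilities, of which $d$ are distinct, and a common cap $C\le\infty$. Let $S$ be an admissible set of $m\ge2$ seats.*

1. *Some EF1 allocation fills all but $O(d^2n\log n)$ seats of $S$.*
2. *Given $S$ and rational input data, an EF1 allocation filling all but $O(d^2n\log n\log m)$ seats of $S$ can be found in polynomial time.*

*Proof.* We analyze Algorithm 1, using $s=8D$ for part 1 and $s=4D\lceil\log_2m\rceil$ for part 2. The number of unfilled seats is at most $4nK$ if it stops in step 1. Otherwise this number is at most
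$$nK+(n-1)s+|R|\le nK+(n-1)s+3dnK.$$
Both quantities are $O(dns\log n)$, which gives the stated bounds. The empty allocation is EF1, so assume that the algorithm passes step 1. By the choices in steps 2 and 3, all functions in step 4 take values in $[0,1]$.

*Feasibility.* Every $Y_j$ stays inside the schedule $B_j$, and
$$c(B_j)\le\frac{c(S')}n+K\gamma\le\frac{c(S)-nK\gamma}n+K\gamma\le C.$$

*Every full schedule is at least as good as every starting bundle.* We claim that
$$v_a(B_j)\ge v_a(B_k\setminus R)\qquad(a\in[d],\ j,k\in[n]).\tag{6}$$
If $\tau_a=0$, the right side is zero. Otherwise put $\mu=v_a(S'\setminus R)/n$. For every $j$, Lemma 15 gives
$$|v_a(B_j\setminus R)-\mu|\le K\tau_a\qquad\text{and}\qquad|B_j\cap R_a|\ge3K-K=2K.$$
Hence
$$v_a(B_j)\ge(\mu-K\tau_a)+2K\tau_a=\mu+K\tau_a\ge v_a(B_k\setminus R).$$

*Fairness.* No student's utility decreases during step 6. Consider a final bundle $Y_k$. Suppose first that it received a seat in step 6, and let $g$ be the last one. Nobody envied $Y_k\setminus\{g\}$ just before $g$ was added, so nobody envies it at the end.

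Otherwise $Y_k=B_k\setminus R$. The algorithm stops with an unenvied full schedule $B_j$. By (6), every student $i$ then has utility at least $u_i(B_j)\ge u_i(Y_k)$. Thus the allocation is EF1.

*Running time.* Step 6 adds at most $m$ seats. Each rotation reduces the number of envy edges, so there are at most $n^2$ rotations between additions. For the second value of $s$, step 4 also takes polynomial time. ∎

In the basic cases, the best set $S$ can itself be found efficiently. Without caps, a maximum-weight admissible set is computable in polynomial time [3]. With unit credits and an integer cap, a largest admissible set is obtained by taking a largest $n$-colorable set of intervals [9] and keeping at most $nC$ of them.

Theorem 9 is effective for large $n$, and Theorem 16 for small $n$. Combining them removes the dependence on $n$.

**Corollary 17.** *Suppose that the students have additive utilities and a common cap $C\le\infty$, and that some allocation fills $\lambda n$ seats, where $\lambda\ge2$. Then some EF1 allocation fills at least $(1-O(\lambda^{-0.19}))\lambda n$ seats. The implied constant is absolute.*

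*Proof.* If $n\ge\lambda^{0.4}$, Theorem 9 with unit weights loses a fraction $O(n^{-0.475}+1/\lambda)$ of the seats. If $n<\lambda^{0.4}$, Theorem 16(1) loses a fraction $O(n^2\log n/\lambda)=O(\lambda^{-0.2}\log\lambda)$. Both are $O(\lambda^{-0.19})$. ∎

## 5 Conclusions and Future Work

Under interval conflicts and a common credit cap, EF1 costs a constant number of seats per student for arbitrary monotone utilities, provided that the number of students is a prime power. For any number of students its price in seat weight is bounded by an absolute constant. With additive utilities, the fraction of seats lost vanishes as course loads grow.

Three gaps remain. First, we do not know whether an $O(n)$ loss is possible for every $n$, even with additive utilities. Second, Theorem 9 gives no efficient algorithm, and the loss of our polynomial-time algorithm is roughly cubic in $n$. Third, for prime powers and no caps, the exact worst-case loss lies between $n-1$ and $2(n-1)$. This factor of two matters in practice, where students take only a few courses.

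## A Proof of Proposition 3

**Part 1.** Take $n-1$ long seats occupying $[0,2n-1)$, and $2n-1$ unit seats that tile this interval. Every seat has utility 1, and all $3n-2$ seats can be filled.

A student holding a long seat holds nothing else. If there is such a student, EF1 limits every other student to two seats, so at most $2n-1$ seats are filled. If there is none, only the $2n-1$ unit seats can be filled.

**Part 2.** Tile $[0,3k)$ once with $k$ seats of length 3 and utility 1, and once with $3k$ seats of length 1 and utility 0. Student 1 has cap $k$, and student 2 has no cap. All $m=4k$ seats can be filled.

Suppose that student $i$ holds $a_i$ long seats. The EF1 condition for student 2 gives $a_1\le a_2+1$, so at most $3k+2a_2+1$ seats are filled. Student 2 holds at most $a_2+3(k-a_2)$ seats, so the number filled is also at most $4k-2a_2$. Averaging the two bounds shows that at most $(7k+1)/2$ seats are filled. The argument uses only the envy of the student without a cap, so it also applies to the definition of EF1 in [6].

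**Part 3.** There are a constant $\eta>0$ and arbitrarily large bipartite cubic graphs in which every set $P$ of at most half the vertices has at least $\eta|P|$ outgoing edges. For example, take the bipartite Ramanujan graphs of [23]. Every graph of maximum degree 3 is the intersection graph of sets that are unions of at most two intervals [12].

Use such a graph, with $m$ vertices and sides $L$ and $R$, as the conflict graph. Give seats in $L$ utility 1 and seats in $R$ utility 0. The allocation $(L,R)$ fills every seat.

Let $(A_1,A_2)$ be an EF1 allocation that leaves $z$ seats empty, and put
$$P=(A_1\cap L)\cup(A_2\cap R),\qquad P'=(A_2\cap L)\cup(A_1\cap R).$$
Since $A_1$ and $A_2$ are schedules, no edge joins $P$ to $P'$. By EF1, the sizes of $A_1\cap L$ and $A_2\cap L$ differ by at most one. So both $P$ and $P'$ have at least $(m/2-z-1)/2$ vertices. Every edge leaving the smaller of them ends at an empty seat. Hence
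$$3z\ge\eta\,(m/2-z-1)/2,$$
and $z=\Omega(m)$. ∎
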